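\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{Remark}{\textbf{Remark}}
\newtheorem{Lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{assump}{\textbf{Assumption}}

\title{\LARGE \bf
Simultaneous target interception with faulty pursuers in switching graph topologies: connectivity and outage thresholds
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We study the simultaneous interception of a stationary target by $n$ constant-speed pursuers, up to $f\le n-2$ of which misbehave. The pursuers exchange no messages. They have identities, memory and a common clock, and they sense the exact poses of their neighbours in a switching digraph with a known dwell time. Suppose that a faulty pursuer can steer arbitrarily but cannot exceed its speed. We give a guidance law with bounded lateral acceleration that brings all healthy pursuers to the target at the same instant, from all initial poses, whenever the union of the graphs over every window of known length is $(f+1)$-connected. The graph need never be connected, and the faulty pursuers may be in the majority. For static and periodic topologies the condition is also necessary. Suppose instead that $f\ge1$ faulty pursuers can present false poses, and that the graph is $\kappa$-connected outside outages, where $f<\kappa<n$. Then the critical fraction of outage time for deterministic laws is exactly $2/(1+\lfloor u\rfloor+\lceil u\rceil)$, where $u=f/(\kappa-f+1)$. The laws establish these limits and are not computationally efficient.
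\end{abstract}

\section{Introduction}
\label{sec:intro}
A team that reaches its target at a single instant is harder to stop than one whose members arrive in turn. The common instant is usually negotiated in a distributed manner, so that the outcome does not depend on any one vehicle or link. It is therefore natural to ask how much of the team may misbehave, and how poor the links may be, before simultaneous interception becomes impossible.

Cooperative laws for a stationary target commonly equalise time-to-go estimates \cite{Jeon}. The authors in \cite{Zadka} do so by max-consensus, and the authors in \cite{Xiao} add curvature constraints. Our starting point is the work of Singh, Rao and Tripathy \cite{Singh}, in which pursuers sense each other's poses over a switching digraph. They give sufficient conditions on how long the graph may stay disconnected, and they allow pursuers to be added or removed. Every pursuer that is present must, however, obey the law. If the steering of one pursuer is stuck at zero, its estimate never vanishes, and those who keep sensing it wait indefinitely.

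Misbehaving interceptors are treated in \cite{LiDing,Wang} by local filtering, which yields sufficient conditions. Filters that discard extreme values come from resilient consensus \cite{LeBlanc}, where they need a robust graph and a healthy majority. Tight conditions are known in distributed computing for static networks. With point-to-point messages, even weak agreement and simultaneous firing require $n>3f$ and connectivity $2f+1$ \cite{Dolev,FLM}. When all neighbours hear the same message, consensus on the input of a healthy node requires connectivity $\lfloor3f/2\rfloor+1$ and degree $2f$ \cite{KNV}; digraphs are treated in \cite{KTV}. Unforgeable signatures lower the requirements \cite{DS,VT}. These results do not settle our problem. The common time has to be feasible for all healthy pursuers, but it need not be proposed by one of them. On the other hand, switching lets a faulty pursuer behave differently in front of different observers.

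In this paper, we assume exact sensing, a common clock, labelled pursuers with memory and a known dwell time. The main contributions are as follows:
\begin{enumerate}
\item[i.] \textit{Connectivity threshold for steering faults:} If faulty pursuers cannot exceed their speeds, joint $(f+1)$-connectivity over windows of known length suffices for every $f\le n-2$. For static and periodic topologies it is necessary (Theorem~\ref{thm:steer}). Thus, arbitrary steering demands only the connectivity needed to survive the removal of $f$ pursuers.
\item[ii.] \textit{Outage threshold for spoofing faults:} If faulty pursuers can present false poses, we find the critical fraction of outage time for all $1\le f<\kappa<n$, where $\kappa$ is the connectivity outside outages (Theorem~\ref{thm:spoof}). It is $2/(f+1)$ for $\kappa=f+1$, and it equals $1$ exactly when $\kappa\ge2f$.
\item[iii.] \textit{Flyable trajectories:} The law uses straight lines and circular arcs within any given acceleration limits. If no pursuer is faulty and all start far from the target, the interception time is within any prescribed margin of the minimum.
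\end{enumerate}

The gap between the two fault models has a physical cause. A pursuer writes its information into the digits of $t+R/V$, where $R$ is its range to the target and $V$ its speed. No manoeuvre can decrease this quantity. Hence, a faulty pursuer that abandons one account of events can never return to it.

Several ingredients have precedents. A related monotonicity, for lines and circles only, is observed in \cite{Singh}. Communication through motion appears in \cite{Chat}, and trusted hardware is used against equivocation in \cite{A2M,TrInc}. Indistinguishability between executions is a standard tool \cite{NSW}. Our lower bound for outages uses the covering method of \cite{FLM} and resembles the chain arguments of \cite{Considine}.

The rest of the paper is arranged as follows. Secs.~\ref{sec:prelim} and \ref{sec:problem} give the notation and the problem. Sec.~\ref{sec:law} describes the law, and Sec.~\ref{sec:consensus} proves a general consensus result. Sec.~\ref{sec:switching} derives the two thresholds, Sec.~\ref{sec:cases} gives examples, and Sec.~\ref{sec:conclusion} concludes.

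\section{Preliminaries}
\label{sec:prelim}
All digraphs have the node set $\mathcal V=\{1,\dots,n\}$ and a self-loop at each node. An edge $(i,j)$ means that $i$ senses $j$. For $A\subseteq\mathcal V$, the \textit{boundary} $\partial A$ is the set of nodes outside $A$ that are sensed by a member of $A$. For $1\le\kappa<n$, a digraph is \textit{$\kappa$-connected} if it stays strongly connected whenever fewer than $\kappa$ nodes are deleted. Equivalently,
\begin{equation}
|\partial A|\ge\min(\kappa,\,n-|A|)\quad\text{for all }A\ne\emptyset .
\label{eq:cut}
\end{equation}
Indeed, a set violating \eqref{eq:cut} is cut off by deleting its boundary. Conversely, if deleting fewer than $\kappa$ nodes destroys strong connectivity, a sink component of what remains violates \eqref{eq:cut}.

A switching digraph $\mathcal G(t)$ has \textit{dwell time} $\tau>0$ if $[0,\infty)$ is partitioned into half-open intervals of length at least $\tau$, on each of which it is constant. It is \textit{jointly $\kappa$-connected with window $W$} if the union of its graphs over every interval $[t,t+W]$ is $\kappa$-connected.

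Given $\kappa$, the graph is \textit{in outage} whenever it is not $\kappa$-connected. Following the duration constraint of \cite{DPT}, we say that $\mathcal G(t)$ has \textit{outage fraction $\beta$ and burst $\delta$} if, in every interval of length $s$, it spends at most $\delta+\beta s$ time in outage. The graph is arbitrary during outages.

\section{Problem statement}
\label{sec:problem}
Pursuer $i$ has position $P_i$, heading $\gamma_i$ and constant speed $V_i>0$. Its kinematics are
\begin{equation}
\dot P_i=V_i(\cos\gamma_i,\sin\gamma_i),\quad \dot\gamma_i=a_i/V_i,\quad |a_i|\le\bar a_i .
\label{eq:kin}
\end{equation}
Its turning radius is $\rho_i=V_i^2/\bar a_i$. Its range to the stationary target $T$ is $R_i$, with $R_i(0)>0$, and it stops on reaching $T$. Let $t_i^*$ be the least time in which it can reach $T$. We use the following classical fact \cite{CH}: if $R_i(0)>2\rho_i$, then $t_i^*$ is attained by less than a full turn of radius $\rho_i$, followed by a straight segment.

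An unknown set $H$ of at least $n-f$ pursuers is \textit{healthy}, where $0\le f\le n-2$. The others are \textit{faulty}. They may collude and may know everything. We consider two types of faults:
\begin{itemize}
\item \textit{Steering faults:} A faulty pursuer $j$ moves arbitrarily at speed at most $V_j$. Its true pose is sensed.
\item \textit{Spoofing faults:} A faulty pursuer presents an arbitrary, possibly discontinuous, pose signal. All who sense it at a given instant see the same pose. An example is a corrupted position beacon.
\end{itemize}

\begin{assump}
\label{as:info}
Each healthy pursuer has memory and a common clock. It senses the index and the exact pose of each current out-neighbour. It knows $T$, $n$, $f$, all $V_j$ and $\bar a_j$, and the constants in the hypothesis on $\mathcal G(t)$. It need not know $\mathcal G(t)$ itself.
\end{assump}

Assumption~\ref{as:info} is in force throughout. A \textit{guidance law} determines $a_i(t)$ deterministically from the initial pose of $i$ and from what $i$ has sensed up to time $t-\delta_0$. The reaction time $\delta_0>0$ may be arbitrarily small. It makes every closed loop uniquely solvable by steps.

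\begin{definition}
A law \textit{succeeds} on a class of switching digraphs if all healthy pursuers first reach $T$ at the same finite time $t_f$, for every member of the class, every $H$, all initial poses and every behaviour of the faulty pursuers.
\end{definition}

\section{Cooperative guidance law}
\label{sec:law}
\subsection{Attributes of the direct arrival time}
The \textit{direct arrival time} of pursuer $i$ is
\begin{equation}
\lambda_i(t)=t+R_i(t)/V_i .
\end{equation}
Anyone who senses $i$ can compute it. We call $i$ \textit{aligned} if it points at $T$. An aligned pursuer that flies straight keeps $\lambda_i$ constant and arrives at time $\lambda_i$.

\begin{Lemma}
\label{lem:mono}
If $i$ is healthy or has a steering fault, then $\lambda_i$ is nondecreasing and grows at rate at most $2$.
\end{Lemma}
\begin{proof}
The range $R_i$ is $V_i$-Lipschitz.
\end{proof}

A healthy pursuer can raise $\lambda_i$ by any chosen amount, as shown next.

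\begin{Lemma}
\label{lem:detour}
Let $i$ be aligned, with $R_i>4\rho_i$. For each $\xi\ge0$ there is a \textit{detour}, made of segments and arcs of radius $\rho_i$, that avoids $T$, ends aligned and raises $\lambda_i$ by $\xi$. Its duration does not depend on $R_i$ and tends to zero with $\xi$.
\end{Lemma}
\begin{proof}
Turn left by $\phi$, right by $2\phi$ and left by $\phi$, where $0\le\phi\le\pi/2$. The pursuer regains its line and heading after advancing monotonically by $4\rho_i\sin\phi<R_i$. This gives $\xi=4\rho_i(\phi-\sin\phi)/V_i$. For larger $\xi$, take $\phi=\pi/2$ and insert two equal segments where the heading is perpendicular to the line.
\end{proof}

\subsection{Records and runs}
Fix a small $\eta>0$. A \textit{record of level $0$ owned by $i$} is a pair $(i,\mu)$, where $\mu\in\eta\mathbb Z$ is called the \textit{bid}. A record of level $r+1$ owned by $i$ is a pair $(i,Z)$. Here $Z$ is a set of level-$r$ records with distinct owners, and one of these members is owned by $i$. That member is the \textit{truncation} of the record. Repeated truncation of $x$ to level $s$ is written $x|_s$, and the same notation applies to sets of records. A record \textit{occurs in} $x$ if it equals $x$ or occurs in a member of $x$. Only finitely many records occur in $x$.

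We encode records by intervals. Put $I(i,\mu)=[\mu-\eta,\mu)$. Each record $x$ is the truncation of countably infinitely many records. Number them $y_1,y_2,\dots$ in a fixed way. If $I(x)=[\omega-e,\omega)$, put
\begin{equation}
I(y_k)=[\omega-2^{1-k}e,\ \omega-2^{-k}e).
\end{equation}
These intervals partition $I(x)$. So, for each owner and level, every real number \textit{decodes} to exactly one record.

A \textit{run} consists of a set $H$ with $|H|\ge n-f$, digraphs $G_r$ for the rounds $r\ge0$, and level-$r$ records $x_i^r$ owned by $i$ for all $i\in\mathcal V$, such that
\begin{equation}
x_i^{r+1}=\big(i,\{x_j^r : i\text{ senses }j\text{ in }G_r\}\big)
\label{eq:update}
\end{equation}
for all $i\in H$. The records $x_i^r$ with $i\in H$ are the \textit{healthy records} of the run.

The law is designed for a class $\mathcal R$ of runs, which is specified in Sec.~\ref{sec:switching}. We require an integer $w$ with the following property.
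\begin{itemize}
\item[(P1)] In each run of $\mathcal R$, the union of any $w$ consecutive graphs induces a strongly connected graph on $H$.
\end{itemize}
Put $\ell=nw$. Consider the records that are healthy in some run of $\mathcal R$. Join two of them if they have the same level and are healthy in a common run of $\mathcal R$. Let $d$ be the resulting graph distance. Truncation does not increase $d$. Two records with the same owner and $d\le1$ are equal.

\begin{Lemma}
\label{lem:spread}
(a) Consider a run of $\mathcal R$, a level $s\ge\ell$, and sets $A_{s-\ell},\dots,A_s\subseteq H$ with $A_s\ne\emptyset$. Suppose that $j\in A_r$ whenever $j\in H$ is sensed in round $r$ by a member of $A_{r+1}$. Then $A_{s-\ell}=H$.

(b) If $x,y$ have level $s\ge k\ell$ and $d(x,y)\le k$, then $y|_{s-k\ell}$ occurs in $x$.
\end{Lemma}
\begin{proof}
(a) The self-loops give $A_{r+1}\subseteq A_r$. By (P1), $A_r$ is strictly larger than $A_{r+w}$ unless $A_{r+w}=H$.

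(b) For $k=1$, take a run in which $x$ and $y$ are healthy. Apply (a) to $A_r=\{i\in H: x_i^r\text{ occurs in }x\}$. The general case follows by induction along a path.
\end{proof}

\subsection{Guidance law}
Fix an integer $m\ge1$ and put $p=m\ell$. We give a \textit{value} $\nu(x)$ to each healthy record whose level is a multiple of $2p$. At level $0$ the value is the bid. For $x$ of level $r+2p$, let
\begin{equation}
S(x)=\{\,y|_r : d(x|_{r+p},\,y)\le m\,\}.
\end{equation}
This set contains $x|_r$. By Lemma~\ref{lem:spread}(b), its elements occur in $x$, so it is finite. With diameters measured by $d$, define
\begin{equation}
\nu(x)=
\begin{cases}
\max_{z\in S(x)}\nu(z), & \text{if }\operatorname{diam}S(x)\le m,\\
\nu(x|_r), & \text{otherwise.}
\end{cases}
\label{eq:rule}
\end{equation}

\textit{Idea behind the rule:} Eqn.~\eqref{eq:rule} is a max-consensus step over the accounts that lie within $m$ steps of the pursuer's own. Some of these may be inventions of faulty pursuers. We do not try to identify the inventions. It is enough that, at some stage, everyone takes the same ones into account.

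Fix a sampling period $\sigma>0$ and a positive multiple $K$ of $2p$. Put $c=\max(\sigma,\max_i2\pi\rho_i/V_i)$ and
\begin{equation}
t_r=(K+r)\sigma+7c,\qquad \bar t=4K\sigma+22c .
\label{eq:times}
\end{equation}
Take $\eta$ so small that every detour with $\xi\le\eta$ lasts at most $\sigma/2$. Call $i$ \textit{distant} if $\lambda_i(0)\ge t_K+c$. A healthy pursuer $i$ flies straight, except for the following manoeuvres.
\begin{enumerate}
\item \textit{Preparation.} If distant, it aligns along its time-optimal path. Otherwise, if its range is decreasing, it first makes a half turn on a turning circle that misses $T$. A pursuer that is not distant then flies straight until time $K\sigma+5c$ and turns with radius $\rho_i$ until aligned. In both cases, a detour next raises $\lambda_i$ by less than $\eta$ to a multiple of $\eta$. The pursuer sets $\mu_i=\lambda_i+\eta$ and $x_i^0=(i,\mu_i)$.
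\item \textit{Signalling.} At $t_r$, for $0\le r<K$, it decodes $\lambda_j(t_r)$ into a level-$r$ record $x_j^r$ for each $j$ that it senses. It forms $x_i^{r+1}$ by \eqref{eq:update}. In the second half of $[t_r,t_{r+1}]$, a detour raises $\lambda_i$ to the left endpoint of $I(x_i^{r+1})$.
\item \textit{Homing.} At $t_K$ it starts a detour that raises $\lambda_i$ to $\nu(x_i^K)$. If this value is undefined, it uses $\mu_i$.
\end{enumerate}

Each engagement yields a run. For $r<K$, take $G_r=\mathcal G(t_r)$ and decode $x_j^r$ from the position presented by $j$ at $t_r$. For $r\ge K$, take $G_r$ complete and obtain $x_j^r$ from \eqref{eq:update} for every $j\in\mathcal V$.

\begin{Lemma}
\label{lem:fly}
The law can be flown. The healthy bids satisfy $t_i^*<\mu_i\le t_i^*+2\eta$ if $i$ is distant, and $\mu_i\le\bar t+\eta$ otherwise. If the run of the engagement is in $\mathcal R$, then each $i\in H$ first reaches $T$ at time $\nu(x_i^K)\ge\mu_i$.
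\end{Lemma}
\begin{proof}
A distant pursuer aligns by time $c$, with $\lambda_i=t_i^*$. Let $i$ not be distant. Its two turning circles meet only at $P_i$, so one of them misses $T$. A half turn reverses the heading and shifts the position perpendicularly to it. Hence, by time $c/2$, the vector $P_i-T$ has a nonnegative component along the heading. At time $K\sigma+5c$ we therefore have $R_i/V_i\ge K\sigma+4c$, and so $\lambda_i\ge t_K+c$. The remaining preparation takes at most $2c$ and ends by $t_0$. Lemma~\ref{lem:mono} gives $\lambda_i(t_0)\le t_K+c+2t_0=\bar t$.

Once $\lambda_i\ge t_K+c$, we have $R_i\ge V_ic>4\rho_i$ until time $t_K$. So Lemma~\ref{lem:detour} applies to every detour. The intervals $I(x_i^r)$ are nested in $[\mu_i-\eta,\mu_i)$, so each signalling increment lies in $[0,\eta)$. Finally, \eqref{eq:rule} gives $\nu(x)\ge\nu(x|_r)$, whence $\nu(x_i^K)\ge\mu_i>\lambda_i(t_K)$.
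\end{proof}

It remains to choose $m$ and $K$ so that the healthy pursuers obtain the same value.

\section{Consensus in finitely many rounds}
\label{sec:consensus}
The first step is to show that agreement, once reached in a whole neighbourhood, cannot be undone. Let $\Lambda(x)=\{\nu(y): d(x,y)\le m\}$.

\begin{Lemma}
\label{lem:persist}
If $x$ has level $r+2p$, with $r$ a multiple of $2p$, then $\Lambda(x)\subseteq\Lambda(x|_r)$.
\end{Lemma}
\begin{proof}
Let $d(x,y)\le m$, so that $x|_r\in S(y)$. If $\operatorname{diam}S(y)\le m$, then $\nu(y)=\nu(z)$ for some $z\in S(y)$, and $d(x|_r,z)\le m$. Otherwise $\nu(y)=\nu(y|_r)$, and $d(x|_r,y|_r)\le m$.
\end{proof}

The next definition describes a collection of scenarios that the team may confuse with one another.

\begin{definition}
Runs $E_0,\dots,E_J\in\mathcal R$ form a \textit{family} on the window of levels $[a,b]$ if each $E_j$ with $j\ge1$ has
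\begin{itemize}
\item a healthy level-$b$ record that is healthy in an earlier run of the list, and
\item a healthy level-$a$ record that is healthy in no earlier run of the list.
\end{itemize}
Let $\mathcal M$ be the set of healthy level-$b$ records of these runs. The family is \textit{quiet} if, for all $x,y\in\mathcal M$, $d(x|_a,y|_a)\le1$ implies $d(x,y)\le1$.
\end{definition}

A family remains a family on every subwindow, and $\operatorname{diam}\mathcal M\le J+1$. In a quiet family, truncation to level $a$ is injective on $\mathcal M$. Our second requirement is that, for some integer $L$:
\begin{itemize}
\item[(P2)] Every quiet family on a window of length $b-a\ge L$ has at most $m$ runs.
\end{itemize}
Let $Q=(m+1)^2n^2$, and let $L_m$ be the least positive multiple of $2p$ that is at least $L$. Put
\begin{equation}
L_j=2QL_{j+1}\quad(0\le j<m),\qquad K=L_0 .
\label{eq:K}
\end{equation}

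\begin{Lemma}
\label{lem:closed}
Assume (P1) and (P2), and let $E\in\mathcal R$. There are levels $a'$ and $b$, with $\ell\le a'$ and $a'+4p\le b\le K$, and a set $\mathcal M$ of level-$b$ records with the following properties. It contains the healthy level-$b$ records of $E$, its diameter is at most $m$, and for $a'\le s\le b$,
\begin{equation}
x\in\mathcal M|_s,\ d(x,y)\le1\ \Longrightarrow\ y|_{s-\ell}\in\mathcal M|_{s-\ell}.
\label{eq:closed}
\end{equation}
\end{Lemma}
\begin{proof}
Take the largest $J\le m$ for which there is a quiet family $E_0=E,E_1,\dots,E_J$ on a window $[a,b]\subseteq[0,K]$ of length $L_J$. The value $J=0$ qualifies, and $J<m$ by (P2). Let $\mathcal M$ belong to this family, and let $a'=a+QL_{J+1}$ be the midpoint of the window. Since $QL_{J+1}\ge4p$, only \eqref{eq:closed} needs proof. Let $x,y$ be as in \eqref{eq:closed}. Take a run $E'\in\mathcal R$ in which both are healthy, with healthy set $H'$ and records $x_i^r$.

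We claim that all healthy level-$a$ records of $E'$ lie in $\mathcal M|_a$. Otherwise, $E_0,\dots,E_J,E'$ is a family on $[a,a']$. Cut this window into $Q$ subwindows of length $L_{J+1}$. The enlarged family has fewer than $Q$ unordered pairs of healthy level-$a'$ records. For each pair, the levels at which the truncations have $d\le1$ form an initial segment. So each pair violates quietness on at most one subwindow. The enlarged family is thus quiet on some subwindow, contrary to the choice of $J$.

Hence, for each $i\in H'$ there is a unique $z_i\in\mathcal M$ with $z_i|_a=x_i^a$. By quietness, $d(z_i,z_j)\le1$ for all $i,j\in H'$. Put
\[
A_r=\{i\in H' : x_i^r=z_i|_r\}.
\]
The owner of $x$ lies in $A_s$. Suppose that $i\in A_{r+1}$ senses $j\in H'$ in round $r$ of $E'$. Then $x_j^r$ is the member of $z_i|_{r+1}$ owned by $j$. But $z_i$ and $z_j$ are healthy in a common run, and \eqref{eq:update} for that run shows that this member is $z_j|_r$. So $j\in A_r$. Lemma~\ref{lem:spread}(a) gives $A_{s-\ell}=H'$, which proves \eqref{eq:closed}.
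\end{proof}

\begin{theorem}
\label{thm:agree}
Assume (P1) and (P2), and define $K$ by \eqref{eq:K}. In each run of $\mathcal R$, the values $\nu(x_i^K)$, $i\in H$, equal a common number $\nu^*$. If $H=\mathcal V$, then $\nu^*=\max_i\mu_i$. If the healthy bids differ by at most $D$ in every run of $\mathcal R$, then $\nu^*\le\min_{i\in H}\mu_i+mD$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:closed} to the run. Choose a multiple $r$ of $2p$ with $[r,r+2p]\subseteq[a',b]$. Let $i\in H$ and $d(x_i^{r+2p},y)\le m$. Using \eqref{eq:closed} $m$ times gives $y|_{r+p}\in\mathcal M|_{r+p}$. Using it $m$ more times gives $S(y)\subseteq\mathcal M|_r$. The reverse inclusion holds because $\operatorname{diam}\mathcal M\le m$. So the first case of \eqref{eq:rule} applies, and
\[
\nu(y)=\max_{z\in\mathcal M|_r}\nu(z),
\]
which does not depend on $y$. Thus $\Lambda(x_i^{r+2p})$ is a singleton. By Lemma~\ref{lem:persist}, so is $\Lambda(x_i^K)$, and it contains $\nu(x_j^K)$ for every $j\in H$.

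If $H=\mathcal V$, every record that occurs in a record of the run belongs to the run. By induction, $\nu^*$ is then one of the bids, and it is at least each of them. The last claim follows from $\nu^*\in\Lambda(x_i^0)$ for each $i\in H$.
\end{proof}

\section{Interception in switching graphs}
\label{sec:switching}
By Lemma~\ref{lem:fly} and Theorem~\ref{thm:agree}, the law succeeds if the runs of all engagements lie in a class satisfying (P1) and (P2). For both fault models, we verify (P2) with one counting argument.

Consider a quiet family $E_0,\dots,E_J$ on $[a,b]$, with healthy sets $H_j$. For $j\ge1$, let $A_j$ be the set of $i\in H_j$ whose level-$a$ record is healthy in an earlier run. Then $\emptyset\ne A_j\subsetneq H_j$. In each of the runs, the \textit{label} of pursuer $i$ in round $r\ge a$ is $x_i^r|_a$ if this lies in $\mathcal M|_a$, and the symbol $(i,*)$ otherwise. The label of a healthy pursuer is always its level-$a$ record.

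\begin{Lemma}
\label{lem:count}
Let $B\subseteq[a,b-1]$ be a nonempty set of rounds on which each label in each run is constant. Let $\partial_j$ denote the boundary in the union of the graphs of $E_j$ over $B$. Then
\begin{equation}
\sum_{j=1}^{J}\big(|\partial_jA_j|-|\partial_jH_j|\big)\le f .
\label{eq:count}
\end{equation}
\end{Lemma}
\begin{proof}
Let $\mathcal U_j$ consist of the labels, in $E_k$, of the members of $H_k\cup\partial_kH_k$, over all $k\le j$. Let $\mathcal Z_j$ consist of those elements of $\mathcal U_j$ that label no healthy pursuer in $E_0,\dots,E_j$. Then $|\mathcal Z_0|\le f$.

By quietness, each member of $A_j$ has the same level-$b$ record in $E_j$ as in an earlier run in which it is healthy. So, in every round of $B$, it senses the same records in both runs. Hence, the label in $E_j$ of each member of $\partial_jA_j$ lies in $\mathcal U_{j-1}$.

It follows that the labels of $\partial_jA_j\cap H_j$ lie in $\mathcal Z_{j-1}\setminus\mathcal Z_j$. It also follows that every element of $\mathcal Z_j\setminus\mathcal Z_{j-1}$ labels a member of $\partial_jH_j\setminus\partial_jA_j$. Since $\partial_jA_j\setminus H_j\subseteq\partial_jH_j$, we get
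\begin{align*}
|\mathcal Z_j|-|\mathcal Z_{j-1}|
&\le|\partial_jH_j|-|\partial_jA_j\setminus H_j|-|\partial_jA_j\cap H_j|\\
&=|\partial_jH_j|-|\partial_jA_j| .
\end{align*}
Summing over $j$ and using $|\mathcal Z_J|\ge0$ gives \eqref{eq:count}.
\end{proof}

\subsection{Steering faults}
Under steering faults, Lemma~\ref{lem:mono} allows a label to change only a few times. We can then add up edges that appear at different instants.

\begin{theorem}
\label{thm:steer}
Consider steering faults, with $0\le f\le n-2$.

(a) For all $\tau,W,\varepsilon>0$, there is a law that succeeds on the switching digraphs that have dwell time $\tau$ and are jointly $(f+1)$-connected with window $W$. If no pursuer is faulty, then
\begin{equation}
t_f\le\max\big(\bar t,\ \max_i t_i^*\big)+\varepsilon ,
\label{eq:opt}
\end{equation}
where $\bar t$ is independent of $\varepsilon$ and of the initial poses.

(b) If the union of $\mathcal G(t)$ over all $t\ge0$ is not $(f+1)$-connected, then no law succeeds on $\mathcal G(t)$, even one designed for it alone.
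\end{theorem}
\begin{proof}
(a) Take $\sigma=\tau$, $w=\lceil W/\tau\rceil+3$ and $\eta\le\varepsilon/2$. Let $\mathcal R$ consist of the runs with the following two properties.
\begin{itemize}
\item[(C)] In the union of any $w$ consecutive graphs, $|\partial A|>|\partial H|$ whenever $\emptyset\ne A\subsetneq H$.
\item[(M)] For each pursuer $i$, level $a$ and level-$a$ record $y$, the rounds $r\ge a$ with $x_i^r|_a=y$ are consecutive.
\end{itemize}

We first check that the run of each engagement is in $\mathcal R$. A graph that is active at time $t$ is active on a half-open interval of length $\tau$ containing $t$. Any $w$ consecutive sampling instants span at least $W+2\tau$, so they catch every graph of some interval of length $W$. The union of any $w$ consecutive graphs of the run is therefore $(f+1)$-connected. For $\emptyset\ne A\subsetneq H$, \eqref{eq:cut} gives $|\partial A|>n-|H|\ge|\partial H|$, which is (C). For $a\le r<K$, the equality $x_i^r|_a=y$ means that $\lambda_i(t_r)\in I(y)$. All later records of $i$ extend one another and $x_i^{K-1}$. So (M) follows from Lemma~\ref{lem:mono}.

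Since $\partial A\setminus H\subseteq\partial H$, property (C) forces $\partial A$ to meet $H$. This gives (P1).

We prove (P2) with $m=f+1$ and $L=w(2n(f+2)^2+1)$. If it fails, the first $f+2$ runs of some family form a quiet family on a window $[a,b]$ of length at least $L$. Each pursuer owns at most $f+2$ records of $\mathcal M|_a$. By (M), its label changes at most $2(f+2)$ times in each run. There are thus at most $2n(f+2)^2$ changes in all. So all labels are constant on some block $B\subseteq[a,b-1]$ of $w$ consecutive rounds. By (C), each of the $f+1$ terms in \eqref{eq:count} is then at least $1$, a contradiction.

Success and \eqref{eq:opt} now follow from Lemma~\ref{lem:fly} and Theorem~\ref{thm:agree}.

(b) By \eqref{eq:cut}, the union has a set $A\ne\emptyset$ with $|\partial A|\le f$, and a node $j\notin A\cup\partial A$. Suppose that a law succeeds, and let an engagement without faults end at $t_f$. Now start $j$ at a range greater than $V_jt_f$. Make the members of $\partial A$ faulty, and let them repeat their earlier trajectories. The members of $A$ sense what they sensed before, so they arrive at $t_f$. The healthy pursuer $j$ cannot do so.
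\end{proof}

\begin{corollary}
Under steering faults, some law succeeds on a given periodic switching digraph with positive dwell time if and only if its union over one period is $(f+1)$-connected.
\end{corollary}

\begin{Remark}
Eqns.~\eqref{eq:times} and \eqref{eq:K} give
\[
\bar t\le22c+16n^3(2n^4)^{f+1}(W+4\tau)
\]
in Theorem~\ref{thm:steer}. For fixed $f$, this is polynomial in $n$. The sizes of the records, and hence the precision and computation required, grow far faster.
\end{Remark}

Under this law, faulty pursuers cannot prevent the interception. They may postpone it by inventing a remote teammate. Prior knowledge of the spread of the team limits this delay, however far away the target is.

\begin{corollary}
In Theorem~\ref{thm:steer}(a), consider only initial poses with $R_i(0)\ge V_i\bar t$ and $|t_i^*-t_j^*|\le\Delta$ for all $i,j\in H$, where $\Delta$ is known. The law can then be chosen so that, whatever the faulty pursuers do,
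\[
t_f\le\min_{i\in H}t_i^*+(f+1)\Delta+\varepsilon .
\]
\end{corollary}
\begin{proof}
All healthy pursuers are distant, so their bids differ by at most $D=\Delta+2\eta$. Restrict $\mathcal R$ to the runs with this property. The proofs of (P1) and (P2) are unchanged. Apply the last part of Theorem~\ref{thm:agree} with $2(f+2)\eta\le\varepsilon$.
\end{proof}

\subsection{Spoofing faults}
A spoofing pursuer can alternate between two accounts, so (M) is lost. The time spent in outage now matters. Let $1\le f<\kappa<n$, and put
\begin{equation}
g=\kappa-f,\qquad q=1+\Big\lfloor\frac f{g+1}\Big\rfloor+\Big\lceil\frac f{g+1}\Big\rceil .
\label{eq:q}
\end{equation}
Then $q\ge2$. With $k=\lfloor f/(g+1)\rfloor$, we have $q=2k+1$ if $g+1$ divides $f$, and $q=2k+2$ otherwise. So $q$ is the least number of terms for which the sum $1+g+1+g+\cdots$ exceeds $f$.

\begin{theorem}
\label{thm:spoof}
Consider spoofing faults, with $1\le f<\kappa<n$. Consider the class of switching digraphs with dwell time $\tau$, outage fraction $\beta$ and burst $\delta$, relative to $\kappa$-connectivity.

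(a) If $\beta<2/q$, then for all $\tau,\delta,\varepsilon>0$ some law succeeds on this class. If no pursuer is faulty, it satisfies \eqref{eq:opt} with a constant $\bar t$ independent of $\varepsilon$ and of the initial poses.

(b) If $\beta\ge2/q$ and $\delta\ge2\tau$, then no law succeeds on this class.
\end{theorem}
\begin{proof}
(a) Take $\eta\le\varepsilon/2$, and choose $\sigma$ so that $\beta'=\beta+\sigma/\tau<2/q$. The span of $N$ consecutive sampling instants meets at most $2+N\sigma/\tau$ dwell intervals. A piece of outage of length $s$ contains at most $1+s/\sigma$ of these instants. So at most $\delta'+\beta'N$ of any $N$ consecutive rounds are in outage, where $\delta'=2+\delta/\sigma$. Let $\mathcal R$ consist of all runs with this property.

Since $\beta'<1$, there is a $w$ such that any $w$ consecutive graphs include a $\kappa$-connected one. This gives (P1). Choose $L\ge\ell$ so that $\delta'+\beta'N<2N/q$ for all $N\ge L$.

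Take a quiet family on $[a,b]$, with $N=b-a\ge L$. Call two of its runs \textit{linked} if they share a healthy level-$b$ record. By quietness, this is the same as sharing one at level $a$. The links make the family a connected graph. To prove (P2), we bound its degree and its diameter.

\textit{Degree.} Suppose that two linked runs have the same healthy set. Apply Lemma~\ref{lem:spread}(a) to the sets of healthy pursuers whose level-$r$ records agree in the two runs. All healthy records agree at level $b-\ell\ge a$, which is impossible for two runs of a family. So a run linked to a given one is determined by a shared record and its healthy set. The degree is at most $n2^n$.

\textit{Diameter.} Suppose that $E_0,\dots,E_{q+1}$ is a shortest path between its ends. Only consecutive runs of this path share healthy records. Hence, $E_0,\dots,E_q$ is a quiet family, because the record that $E_j$ shares with $E_{j+1}$ is healthy in no earlier run. In this family, $A_j$ is the set of owners of the healthy records shared by $E_{j-1}$ and $E_j$. Moreover, $A_j$ and $A_{j+1}$ are disjoint subsets of $H_j$.

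Fix a round $r\in[a,b-1]$ and take $B=\{r\}$. We claim that two consecutive runs among $E_0,\dots,E_q$ are in outage in round $r$. Suppose not. The members of $A_j$ sense the same pursuers in $E_{j-1}$ and $E_j$, and one of these two graphs is $\kappa$-connected. By \eqref{eq:cut}, the $j$th term of \eqref{eq:count} is at least
\[
\min(\kappa,n-|A_j|)-(n-|H_j|)\ge e_j ,
\]
where $e_j=\min(g,|H_j|-|A_j|)\ge1$. We also have $e_j+e_{j+1}\ge g+1$. This is clear if either term equals $g$. Otherwise,
\begin{align*}
e_j+e_{j+1}&=(|H_j|-|A_j|-|A_{j+1}|)+|H_{j+1}|\\
&\ge n-f\ge g+1 .
\end{align*}
So $e_1+\dots+e_q>f$ by the description of $q$. This contradicts Lemma~\ref{lem:count} and proves the claim.

The same argument applies to $E_{q+1},\dots,E_1$. It follows that at least two of $E_1,\dots,E_q$ are in outage in round $r$. Indeed, either one of the two pairs lies among these runs, or the pairs contain $E_1$ and $E_q$ respectively. Summing over $r$, some run is in outage in at least $2N/q$ of the $N$ rounds. This contradicts the choice of $L$.

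The diameter is therefore at most $q$, and (P2) holds with $m=(n2^n+1)^q$. Lemma~\ref{lem:fly} and Theorem~\ref{thm:agree} complete the proof of (a).

(b) Suppose that a law succeeds. For each $z\in\mathbb Z$, create a \textit{copy} $z$ of the pursuer whose index is congruent to $z$ modulo $n$. It starts at range $|z|+1$ and obeys the law. We arrange the sensing so that the copies describe infinitely many engagements, indexed by $k\in\mathbb Z$.

Let $h=n-f\ge g+1$, and put $p_{2j}=jh$ and $p_{2j+1}=jh+1$. Define the integer intervals
\begin{align*}
C_k&=[\,p_k,\ p_k+h-1\,],\\
D_k(t)&=[\,p_k-s_k(t),\ p_k-s_k(t)+n-1\,].
\end{align*}
Each integer lies in exactly two of the sets $C_k$, and these are consecutive. The set $C_k\cap C_{k+1}$ has $h-1$ elements for even $k$, and one element for odd $k$.

The shifts $s_k$ are constant on each epoch $[e\tau,(e+1)\tau)$, $e=0,1,\dots$. In epoch $e$, divide the indices $k$ into blocks of $q$ consecutive integers, starting at the indices $k\equiv2e\pmod q$. Put $s_k=0$ at the start of each block. Within a block, put $s_{k+1}=s_k+1$ for even $k$, and $s_{k+1}=s_k+g$ for odd $k$.

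If $q$ is even, every block starts at an even index. If $q$ is odd, every block has equally many increments of both kinds. In either case, the largest shift is the sum of the first $q-1$ terms of $1+g+1+\cdots$. So $0\le s_k\le f$, and hence $C_k\subseteq D_k$. When $k$ and $k+1$ lie in the same block,
\begin{equation}
|D_k\cap D_{k+1}|=
\begin{cases}
n, & k\text{ even},\\
n-(h-1-g)=\kappa+1, & k\text{ odd}.
\end{cases}
\label{eq:overlap}
\end{equation}

Let each copy in $C_k\cap C_{k+1}$ sense exactly the copies in $D_k(t)\cap D_{k+1}(t)$. These include itself and represent distinct pursuers. All trajectories are then determined, in steps of length $\delta_0$.

In engagement $k$, the pursuers represented in $C_k$ are healthy. They have the initial poses and the out-neighbours of their copies in $C_k$. The other $f$ pursuers are faulty and sense everyone. At time $t$, each of them presents the pose of its unique copy in $D_k(t)$. Every healthy pursuer then senses exactly what its copy senses, so it follows the trajectory of that copy.

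Suppose that $k$ is neither first nor last in its block. By \eqref{eq:overlap}, all pursuers of engagement $k$ except possibly one sense everyone, and that one senses $\kappa$ others. By \eqref{eq:cut}, the graph is $\kappa$-connected. The index $k$ is first or last in exactly two of any $q$ consecutive epochs. So an interval of length $s$ contains at most $2\tau+2s/q$ outage time, and every engagement belongs to the class.

Engagements $k$ and $k+1$ share a healthy copy, so they have the same interception time. All copies therefore reach $T$ at one finite time $t_f$. This is impossible when $|z|+1>t_f\max_iV_i$.
\end{proof}

\begin{corollary}
Under spoofing faults with $1\le f<\kappa<n$, the critical outage fraction is $2/(f+1)$ when $\kappa=f+1$. Every fraction below $1$ can be tolerated, for every burst, if and only if $\kappa\ge2f$.
\end{corollary}
\begin{proof}
In \eqref{eq:q}, $g=1$ gives $q=f+1$. Also, $q=2$ exactly when $g\ge f$.
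\end{proof}

\section{Illustrative cases}
\label{sec:cases}
The following cases are direct consequences of the theorems. No simulations are involved.

\subsection*{Case 1: One edge at a time}
Let $n=3$ and $f=1$. Activate the six edges one at a time, in rotation. The graph is never connected, but its union is complete. By Theorem~\ref{thm:steer}, the healthy pursuers can intercept simultaneously under a steering fault. If the same schedule carried only unsigned messages, it would be a point-to-point network with $n=3f$, in which even weak agreement is impossible \cite{FLM}.

\subsection*{Case 2: A faulty majority}
Let pursuer $i$ watch $i+1,\dots,i+f+1$ modulo $n$, one at a time. After any $f$ deletions, each survivor has an edge of the union to the next survivor. So the union is $(f+1)$-connected. For example, ten pursuers that each watch seven teammates in turn tolerate six steering faults. By Theorem~\ref{thm:steer}(b), no pursuer can watch fewer.

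\subsection*{Case 3: The cost of false poses}
For $f=6$ and any $n>\kappa$, the critical outage fractions are as follows.
\begin{center}
\begin{tabular}{c|cccccc}
$\kappa$ & 7 & 8 & 9 & 10 & 11 & $\ge12$\\ \hline
Spoofing & $2/7$ & $2/5$ & $1/2$ & $1/2$ & $2/3$ & $1$\\
Steering & $1$ & $1$ & $1$ & $1$ & $1$ & $1$
\end{tabular}
\end{center}
The last row holds because $\beta<1$ implies joint $\kappa$-connectivity with any window $W>\delta/(1-\beta)$.

\section{Conclusion}
\label{sec:conclusion}
We have found two limits of fault tolerance for the simultaneous interception of a stationary target, under Assumption~\ref{as:info} and a known dwell time. Against steering faults, joint $(f+1)$-connectivity suffices, and it is necessary for static and periodic topologies. Against spoofing faults, the critical outage fraction is $2/q$, with $q$ given by \eqref{eq:q}. The difference comes from the speed constraint, which prevents a faulty pursuer from maintaining two accounts of events.

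The laws rely on exact sensing and on very large records. It remains open whether the same thresholds can be reached with modest computation, and what they become under measurement noise or for randomised laws.

\end{document}
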